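# Ambiguous Examples Under the Deformed Graph Laplacian: A Nearest-Neighbor Limit and a KPZ Transition

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Deformed graph Laplacians were brought into semisupervised learning to stop labels from leaking through sparse regions and to give weak labels to ambiguous examples. We study both aims in the large-sample limit. The data are a Poisson sample of expected size $n$ from a smooth positive density on a closed manifold of dimension $d\ge2$, with finitely many labels. The graph has a smooth compactly supported kernel of bandwidth $\varepsilon$, and the regularizer is uniformly diagonally dominant. The mean degree and $1/\varepsilon$ exceed a fixed power of $\log n$.

The classifier converges to a nearest-neighbor rule in an explicit conformal metric. Away from cut loci, we then find the influence of each nearest label up to a factor $1+o(1)$. It is asymptotically deterministic if $d\ge3$, or if $d=2$ and $\varepsilon\gg n^{-2/5}$. On surfaces at the bandwidth scale $n^{-2/5}$, its logarithm, after centering, converges to a solution of the Kardar–Parisi–Zhang (KPZ) equation along a geodesic. The noise in this equation is proportional to the derivative of the metric with respect to the density. Thus the mechanism that blocks bridges also makes the soft labels of ambiguous examples random.

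***Index Terms*—** Agmon distance, ambiguous examples, deformed graph Laplacian (DGL), KPZ equation, semisupervised learning (SSL).

## I. Introduction

When labels are expensive and unlabeled examples are plentiful, a common strategy is to join similar examples by edges and spread the few labels over the resulting graph. Two kinds of example are troublesome. Those in sparse regions may carry a label from one class into another. Those about equally far from two classes may receive a confident label that reflects only sampling accidents.

### A. Semisupervised Learning

Classical graph methods minimize a quadratic form built from the graph Laplacian [2], [3]. With a fixed number of labels and a growing sample, the harmonic solution of [2] degenerates to a constant with spikes [4].

Gong *et al.* [1] added a diagonal term to the Laplacian and related the result to the DGL of Morbidi [5]. They called their algorithm label prediction via DGL (LPDGL). Their experiments indicate that the new term obstructs propagation across bridges and weakens the label of a point equidistant from two classes.

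### B. Motivation and Contribution

Neither effect is proved in [1], and the usual consistency theory does not reach them. When the diagonal term is comparable to the degree, soft labels are of size $e^{-c/\varepsilon}$, so additive error bounds say nothing about their signs. To understand an ambiguous example, one must compare two exponentially small entries of an inverse random matrix to relative accuracy $1+o(1)$.

Under the assumptions of Section II, this paper proves the following.

1) The classifier converges to the nearest-neighbor rule for a metric with local cost $p(\rho)$, where $\rho$ is the data density and $p$ is explicit (Theorem 1).

2) Suppose that the degree and $1/\varepsilon$ exceed a power of $\log n$, and that the query avoids the cut loci of its nearest labels. If $d\ge3$, or if $d=2$ and $n\varepsilon^{5/2}\to\infty$, the influence of each nearest label has deterministic sharp asymptotics. Suitably balanced examples then receive vanishing confidence (Theorem 2 and Corollary 3).

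3) Under the same hypotheses, if $d=2$ and $n\varepsilon^{5/2}$ has a positive finite limit, each influence acquires an independent random factor whose logarithm solves a KPZ equation [6]. The noise is proportional to $|p'(\rho)|$. If $n\varepsilon^{5/2}\to0$ and $p'\neq0$, the factor tends to zero (Theorem 2).

The second and third results are the main contribution. The graph has no time direction, and walks on it revisit vertices and interact through the degrees. These effects can change the logarithm of a soft label by a diverging amount. We absorb them, to all orders, into the principal eigenvalue of a transfer operator with finite memory.

## II. Transduction on a Manifold

Let $\mathcal M$ be a smooth, closed, connected submanifold of a Euclidean space, with dimension $d\ge2$, induced metric $g$, and geodesic distance $\operatorname{dist}$. Let $\rho$ be a smooth positive probability density on $\mathcal M$. The unlabeled examples form a Poisson process $\mathcal P$ of intensity $n\rho$. The labeled examples are fixed distinct points $x_1,\dots,x_l$ with labels $y_j=\pm1$. A query point is classified by adding it to the graph as one more unlabeled vertex.

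Let $\eta\ge0$ be smooth on $[0,\infty)$ and vanish on $[1,\infty)$, with $\eta(0)>0$ and $\int_{\mathbb R^d}\eta(|u|^2)du=1$. The matrix $\mathbf W$ has entries $\omega(z,z')=\eta(|z-z'|^2/\varepsilon^2)$, including the diagonal, and $\mathbf D$ is its degree matrix. Put $m=n\varepsilon^d$. We study

$$\mathbf M=\tau_n\mathbf I+\frac{a_n\mathbf D-\mathbf W}{m},\qquad \mathbf f=(\mathbf J+\beta\mathbf M)^{-1}\mathbf y. \tag{1}$$

Here $\mathbf J$ is the diagonal indicator of the labeled set, $\mathbf y$ vanishes off that set, and $\beta=\beta_n>0$ is arbitrary. We always assume

$$\tau_n\to\tau\ge0,\qquad 0\le a_n\to a,\qquad \min_{\mathcal M}\,[\tau+(a-1)\rho]>0. \tag{2}$$

Deleting the loops only changes $\tau_n$ by $O(1/m)$. Up to a positive factor, the family contains the following regularizers.

| Regularizer | Parameters | $(\tau,a)$ |
|---|---|---|
| DGL: $\mathbf I-\kappa\mathbf W-\kappa^2(\mathbf I-\mathbf D)$ | $\kappa=1/(\tau m)$, $\tau>\max\rho$ | $(\tau,0)$ |
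| DGL | fixed $\kappa>1$ | $(0,\kappa)$ |
| LPDGL: $\beta_0(\mathbf D-\mathbf W)+\gamma_0(\mathbf I-\mathbf D/\operatorname{tr}\mathbf D)$ | $\gamma_0/\beta_0=\tau m$, $\tau>0$ | $(\tau,1)$ |
| $\mathbf D-\alpha\mathbf W$, which underlies [3] | fixed $\alpha\in(0,1)$ | $(0,1/\alpha)$ |

The parameters in (1) are deterministic. Remark 2 deals with the slight randomness of $a_n$ in LPDGL.

Write $G=\mathbf M^{-1}$ and $A=\tau+a\rho$. Constants $c,C$ do not depend on $n$.

### A. Nearest-Neighbor Limit

*Definition 1 (Agmon Distance, after [7]):* Let $\Lambda(p)=\int\eta(|u|^2)e^{pu_1}du$. For $r$ in a neighborhood of the range of $\rho$, define $p(r)>0$ by

$$\Lambda(p(r))=a+\tau/r. \tag{3}$$

The Agmon distance $d_*$ is the distance of the Riemannian metric $p(\rho)^2g$.

*Theorem 1:* Suppose that $m/\log n\to\infty$ and $\varepsilon\log n\to0$. Then, in probability and uniformly in the query $x$,

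$$\max_{z,z'}\,|\varepsilon\log G(z,z')+d_*(z,z')|\to0,$$

where the maximum is over vertices, and

$$f(x)=\sum_{j=1}^l\frac{y_j+o(1)}{\beta+1/A(x_j)}\,G(x_j,x). \tag{4}$$

In particular, if all the $d_*$-nearest labeled examples of a fixed $x$ have the same label, then $x$ receives that label with probability tending to one.

*Proof:* Let $\alpha_n\to0$ slowly. Partition $\mathcal M$ into cells of diameter at most $\alpha_n\varepsilon$ and volume at least $c(\alpha_n\varepsilon)^d$. Call the sample *regular* if every cell count is within a factor $1\pm\alpha_n$ of its mean. By Chernoff's bound this has probability tending to one. The rest of the proof is deterministic and applies to any sequence of regular samples and queries.

For smooth $\varphi$, Riemann summation gives, uniformly in $z$,

$$\frac1m\sum_{z'}\omega(z,z')e^{[\varphi(z)-\varphi(z')]/\varepsilon}=\rho(z)\Lambda(|\nabla\varphi(z)|)+o(1). \tag{5}$$

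Hence the diagonal matrix $A_n=\tau_n\mathbf I+a_n\mathbf D/m$ has entries $A+o(1)$. By (2), the row sums of $A_n^{-1}\mathbf W/m$ are at most a constant $\vartheta<1$. Therefore

$$G=\sum_{k\ge0}(A_n^{-1}\mathbf W/m)^kA_n^{-1}=A_n^{-1}+A_n^{-1}(\mathbf W/m)G. \tag{6}$$

The matrix $G$ is symmetric and nonnegative, with bounded row sums. Thus (6) gives

$$G(z,z')=\mathbf 1_{z=z'}/A_n(z)+O(1/m).$$

If $\mathcal L$ is the labeled set, then $\mathbf f=G_{\cdot\mathcal L}(\beta\mathbf I+G_{\mathcal L\mathcal L})^{-1}\mathbf y_{\mathcal L}$. This proves (4).

Counting walks through a chain of small balls shows that $(\mathbf W/m)^k(z,z')\ge c^k/m$ whenever $\operatorname{dist}(z,z')\le ck\varepsilon$. By (6), $G\ge(c\mathbf W/m)^kG$ entrywise. Moreover, for $z'\ne o$, the entry $G(z',o)$ is at most $C/m$ times the sum of $G(\cdot,o)$ over the neighbors of $z'$. It follows that

$$\begin{aligned}G(z,o)&\ge m^{-1}e^{-C(1+\operatorname{dist}(z,o)/\varepsilon)},\\ G(z,o)&\ge e^{-C(1+\operatorname{dist}(z,z')/\varepsilon)}G(z',o)\qquad(z'\ne o).\end{aligned} \tag{7}$$

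Take vertices $o_n\to o$ and put $u_n=-\varepsilon\log G(\cdot,o_n)$. By (7), these functions are uniformly Lipschitz up to an additive $O(\varepsilon\log n)$. Let $u$ be a subsequential uniform limit. Then $u(o)=0$.

We identify $u$ by the method of Barles and Souganidis [8]. For $z\neq o_n$,

$$A_n(z)=\frac1m\sum_{z'}\omega(z,z')e^{[u_n(z)-u_n(z')]/\varepsilon}.$$

Suppose that $u-\varphi$ has a strict local maximum at $x\ne o$. Evaluate this identity at nearby maximizers of $u_n-\varphi$ and use (5). The result is $A\ge\rho\Lambda(|\nabla\varphi|)$ at $x$, that is, $|\nabla\varphi|\le p(\rho)$. Local minima give the reverse inequality.

So $u$ is a viscosity solution of $|\nabla u|=p(\rho)$ off $o$. On a closed Riemannian manifold, the distance from $o$ is the only continuous viscosity solution of the unit eikonal equation off $o$ that vanishes at $o$ [9]. Hence $u=d_*(o,\cdot)$. Compactness gives the stated uniformity. ∎

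### B. Sensitivity of the Parameters

The weight $\beta$ has no effect on the limiting rule. The other two parameters act through $p$, and (3) gives

$$p'(r)=-\frac{\tau}{r^2\Lambda'(p(r))}. \tag{8}$$

*Remark 1:* Crossing a band of width $b$ in which $\rho\le r$ costs at least $b\,p(r)$. If $\tau>0$, this tends to infinity as $r\to0$, so sufficiently sparse bridges are blocked. If $\tau=0$, the limiting rule ignores the density.

## III. Soft Labels of Ambiguous Examples

Theorem 1 is silent when two classes are equally near. This section resolves that case.

*Definition 2 (Regular Nearest Neighbor):* Let $x\notin\{x_1,\dots,x_l\}$. We call $x_j$ a regular nearest neighbor of $x$ if it minimizes $d_*(\cdot,x)$ among the labeled examples and $x$ is not in its $d_*$-cut locus.

In that case there is a unique minimizing geodesic $\sigma_j$ from $x_j$ to $x$. It has no conjugate points and contains no other labeled example. The geodesics of different regular nearest neighbors meet only at $x$.

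Suppose that $d=2$. Parametrize $\sigma_j$ by $g$-arclength $\ell\in[0,\ell_j]$. Choose a nowhere vanishing normal Jacobi field of the Agmon metric along it, and let $\psi(\ell)$ be its $g$-length, with $\psi(\ell_j)=1$. For $\theta>0$ and a space-time white noise $\xi$, consider the Itô equation

$$\partial_\ell Z=\frac{1}{2p(\rho)\psi^2}\,\partial_w^2Z+\Theta Z\xi,\qquad \Theta(\ell)=\theta\,|p'(\rho)|\sqrt{\rho/\psi},\qquad Z(0,\cdot)=\delta_0, \tag{9}$$

where $\rho$ is evaluated at $\sigma_j(\ell)$. Its logarithm is the Hopf–Cole solution of the KPZ equation with these coefficients. Put

$$\mathcal Z_j(w)=Z(\ell_j,w)/\mathbb EZ(\ell_j,w).$$

Explicitly, let $k_{s,t}$ be the centered Gaussian density of variance $\int_s^t d\ell/(p\psi^2)$. With $(t_0,w_0)=(0,0)$ and $(t_{r+1},w_{r+1})=(\ell_j,w)$,

$$\mathcal Z_j(w)=\sum_{r\ge0}\int_{0<t_1<\dots<t_r<\ell_j}\frac{\prod_{i=1}^{r+1}k_{t_{i-1},t_i}(w_i-w_{i-1})}{k_{0,\ell_j}(w)}\prod_{i=1}^r\Theta(t_i)\,\xi(dt_i\,dw_i). \tag{10}$$

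*Theorem 2:* There is $C_0=C_0(d)$ with the following property. Suppose that

$$\min(m,1/\varepsilon)\ge(\log n)^{C_0}.$$

Then there are deterministic smooth functions $p_n\to p$, with associated distances $d_n$, for which the following holds. For each regular nearest neighbor $x_j$ of a point $x$, there is a constant $B_j>0$ such that

$$\mathcal Z_{n,j}(x')=B_j^{-1}\,n\varepsilon^{(d+1)/2}\,e^{d_n(x_j,x')/\varepsilon}\,G(x_j,x')$$

satisfies, for every deterministic sequence $x_n\to x$:

1) If $d\ge3$, or if $d=2$ and $n\varepsilon^{5/2}\to\infty$, then $\mathcal Z_{n,j}(x_n)\to1$ in probability.

2) If $d=2$ and $n\varepsilon^{5/2}\to\theta^{-2}\in(0,\infty)$, then for $u_n\to u$ in a fixed chart at $x$,
$$\mathcal Z_{n,j}(x_n+\sqrt\varepsilon\,u_n)\Rightarrow\mathcal Z_j(u^\perp),$$
where $u^\perp$ is the signed $g$-length of the component of $u$ normal to $\sigma_j$. The convergence is joint over finitely many offsets and over the regular nearest neighbors of $x$. Different $j$ have independent noises.

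3) If $d=2$, $n\varepsilon^{5/2}\to0$, and $\tau>0$, then $\mathcal Z_{n,j}(x_n)\to0$ in probability.

Since all soft labels away from the labeled set are exponentially small, confidence must be measured on a relative scale. Let $\operatorname{conf}(x)$ be $f(x)$ divided by the score obtained when every label is replaced by $+1$.

*Corollary 3:* Assume the bandwidth condition of Theorem 2. Suppose that $x$ has exactly two nearest labeled examples $x_\pm$, both regular, with labels $\pm1$. Then there are deterministic points $x_n\to x$ such that $\operatorname{conf}(x_n)\to0$ in probability in case 1), while in case 2)

$$\operatorname{conf}(x_n)\Rightarrow\tanh\tfrac12\big[\log\mathcal Z_+(0)-\log\mathcal Z_-(0)\big].$$

This limit is nonconstant if and only if $\tau>0$.

*Proof:* The function $d_*(x_-,\cdot)-d_*(x_+,\cdot)$ vanishes at $x$ and has nonzero gradient there. Since $d_n\to d_*$ uniformly, the intermediate value theorem gives $x_n\to x$ at which the deterministic coefficients of $\mathcal Z_{n,\pm}$ in (4) have equal size. The other labels are negligible by Theorem 1. Thus

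$$\operatorname{conf}(x_n)=\frac{\mathcal Z_{n,+}-\mathcal Z_{n,-}}{\mathcal Z_{n,+}+\mathcal Z_{n,-}}+o_P(1).$$

It remains to check that $\mathcal Z_j>0$ almost surely. Take an orthonormal basis $(e_i)$ of bounded continuous functions. By (10), the conditional mean of $\mathcal Z_j$ given $\xi(e_1),\dots,\xi(e_I)$ is the average of $\exp\sum_{i\le I}[b_i\xi(e_i)-b_i^2/2]$ over a Gaussian bridge $X$. Here $b_i=\int\Theta(\ell)e_i(\ell,X_\ell)d\ell$ is bounded for each $i$. So $\mathcal Z_j\geq0$, and $\{\mathcal Z_j>0\}$ is a tail event. It has probability one because $\mathbb E\mathcal Z_j=1$.

Finally, (8) and (10) show that $\mathcal Z_j$ has positive variance exactly when $\tau>0$. ∎

The rest of this section proves Theorem 2. Write

$$o=x_j,\qquad\sigma=\sigma_j,\qquad N=1/\varepsilon,\qquad L=\lceil\log^3n\rceil,$$

and let $x'\to x$ be the query. Exponents in expressions $L^C$ depend only on $d$. We choose $C_0$ so that the finitely many quantities $L^C(m^{-1}+\varepsilon^{1/4})$ appearing below tend to zero. *Negligible* means $O(n^{-k})$ for every $k$.

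### A. Reduction to Stretched Walks

Fix a small neighborhood $\mathcal O$ of $\sigma$ at positive distance from the other labeled examples. A walk $(z_i)$ is *stretched* if

$$\operatorname{dist}(z_i,z_{i'})\ge c_0\varepsilon(i'-i)\quad\text{whenever }i'-i\ge L.$$

Such a walk has $O(N)$ steps.

We consider walks $\gamma$ with $z_0=o$, $z_{k+1}=x'$, internal vertices $z_1,\dots,z_k\in\mathcal P$, and holding times $s_1,\dots,s_k\in[0,L]$. Vertices may repeat. Define

$$U_\gamma(q)=a_n\sum_{i=1}^ks_i\,\omega(z_i,q),$$

$$\Gamma=\sum_k m^{-k}\sum_{z_1,\dots,z_k}\int ds\;e^{-\tau_n\sum s_i}\prod_{i=1}^{k+1}\omega(z_{i-1},z_i)\prod_{q\in\mathcal P}e^{-U_\gamma(q)/m},$$

where the sum is over stretched walks in $\mathcal O$.

*Lemma 4:* If $c_0$ is small enough, then on regular samples

$$G(o,x')=(1+o(1))\,\frac{\Gamma}{mA(o)A(x)}.$$

*Proof:* Expand $G$ in walks by (6). Decomposition at the first visit to $z$ gives $G(o,z)G(z,x')\le G(z,z)G(o,x')$. Applying this twice,

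$$G(o,z)G(z,z')G(z',x')\le CG(o,x').$$

A walk that is not stretched makes $k\ge L$ consecutive steps between vertices $z,z'$ at distance less than $c_0\varepsilon k$. By (7), the total weight of such walks is at most

$$C\sum_{k\ge L}\sum_{z,z'}G(o,z)\,\vartheta^k\,G(z',x')\le Cn^2m\sum_{k\ge L}(\vartheta e^{Cc_0})^k\,G(o,x').$$

This is $o(G(o,x'))$ for small $c_0$.

Walks leaving $\mathcal O$ have total weight at most $C\sum_{z\notin\mathcal O}G(o,z)G(z,x')$. By Theorem 1 and the uniqueness of $\sigma$, this is at most $Cne^{-cN}G(o,x')$.

Now cut each walk at its last visit to $o$ and its next visit to $x'$. The two end pieces sum to $1/A(o)+o(1)$ and $1/A(x)+o(1)$. A stretched walk makes $O(L)$ visits to neighbors of $o$ or $x'$. Omitting these two points from the degrees therefore changes its weight by a factor $1+O(L/m)$. Finally, at each internal vertex use

$$1/A_n=(1+O(e^{-cL}))\int_0^Le^{-sA_n}ds.$$

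This gives the claim. ∎

*Remark 2:* The proofs so far are deterministic on regular samples. Changing $a_n$ by $O(1/n)$ changes the weight of a stretched walk by a factor $1+O(N/n)$. In LPDGL, $a_n=1-\tau m/\operatorname{tr}\mathbf D=1-O(1/n)$. Both theorems therefore apply to LPDGL with $a_n$ replaced by $1$.

### B. The Averaged Walk

Take a chart covering $\mathcal O$ and magnify it by $N$, so that the coordinate $z$ denotes the point $\varepsilon z$. The intensity of $\mathcal P$ becomes $m\varrho(\varepsilon z)dz$, where $\varrho=\rho\sqrt{\det g}$. Let $V(\gamma)$ be the set of distinct internal vertices, and put

$$u_\gamma(q)=m\big(1-e^{-U_\gamma(q)/m}\big)\varrho(\varepsilon q),\qquad \Psi(\gamma)=\int u_\gamma+\frac1m\sum_{z\in V(\gamma)}U_\gamma(z).$$

Apply the multivariate Mecke formula to the distinct vertices and the Laplace functional to the remaining points [10]. This shows that $\mathbb E\Gamma$ is the mass of a measure $\pi$ on stretched walks in $\mathcal O$, built as follows. Extending $\gamma$ to $\gamma'$ by an $i$th step $(z,s)$ carries the weight

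$$\omega(z_{i-1},z)\Big[\varrho(\varepsilon z)\,dz+\frac1m\sum_{z'\in V(\gamma)}\delta_{z'}(dz)\Big]e^{-\tau_ns-\Psi(\gamma')+\Psi(\gamma)}\,ds. \tag{11}$$

There is also a final factor $\omega(z_k,z_*)$, where $z_*$ is the coordinate of $x'$. A step drawn from the first term in the bracket is *fresh*.

The weight (11) involves only earlier vertices at bounded distance from $z$. For a stretched walk it is therefore unchanged if $\gamma$ is replaced by its last $L$ steps. Let $\mathcal K$ denote (11) with this replacement, for arbitrary walks. Its state consists of the current position and a *memory* $\mu$, which lists the relative positions and holding times of at most $L$ recent steps. With this truncation $U_\gamma\le CL^2$, so

$$\Psi(\gamma')-\Psi(\gamma)=a_ns\int\omega(z,q)\varrho(\varepsilon q)\,dq+O(L^C/m). \tag{12}$$

Next freeze the density at a value $r$ and the metric at a constant matrix $g$. Multiply the weight of a displacement $u$ by $e^{\zeta\cdot u}$. This defines an operator $\mathcal K_{r,g,\zeta}$ on bounded functions of the memory. We let $(r,g,\zeta)$ range over a fixed compact set. The memoryless version $\mathcal K^0$ of this operator has step density

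$$r\sqrt{\det g}\;\eta(|u|_g^2)\,e^{\zeta\cdot u-s(\tau_n+a_nr)}$$

and total mass $\lambda^0=r\Lambda(|\zeta|_g)\int_0^Le^{-s(\tau_n+a_nr)}ds$.

*Lemma 5:* There are $\lambda>0$ and a function $h$ of the memory, both smooth in $(r,g,\zeta)$, such that

$$\mathcal K_{r,g,\zeta}h=\lambda h,\qquad h=1+O(L^C/m),\qquad\lambda=\lambda^0+O(L^C/m).$$

The error bounds also hold for the first ten derivatives in the parameters. Moreover, $\lambda$ depends only on $r$ and $|\zeta|_g$.

*Proof:* Revisits have total weight $O(L/m)$. Together with (12), this gives $\mathcal K_{r,g,\zeta}-\mathcal K^0=O(L^C/m)$ in operator norm. Each differentiation of (11) costs at most a power of $L$ and preserves the factor $1/m$.

After $L$ steps the memory has been replaced completely. Hence $\Pi^0=(\mathcal K^0/\lambda^0)^L$ is a projection of norm one onto the constants, and

$$(\mathcal K_{r,g,\zeta}/\lambda^0)^L=\Pi^0+O(L^C/m),$$

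with the same bound for derivatives. The Riesz projection $\Pi$ of this operator, for the circle of radius $1/2$ about $1$, therefore has rank one. It equals $\Pi^0+O(L^C/m)$, again with derivatives.

Put $h=\Pi1$. Since $\mathcal K_{r,g,\zeta}$ commutes with $\Pi$, this is an eigenfunction, and the estimates follow. As $h$ is bounded above and below, $\lambda$ is the growth rate of the total weight of walks started with empty memory. That rate is invariant under linear isometries, which proves the last assertion. ∎

Define $p_n(r)$ and $v_n(r)$ by

$$\lambda(r,p_n(r))=1,\qquad v_n(r)=\partial_p\lambda(r,p_n(r)).$$

By the implicit function theorem, $p_n\to p$ and $v_n\to v=\Lambda'(p)/\Lambda(p)$ in $C^9$. These are the functions $p_n$ of Theorem 2.

We now choose the chart. Take a hypersurface through $o$, normal to $\sigma$, with no $d_*$-focal point on $\sigma$. A small sphere centered on the backward extension of $\sigma$ will do, because $\sigma$ has no conjugate points. When $d=2$, choose instead the curve that generates the Jacobi field in (9).

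The minimizing $d_n$-geodesics from $o$ to $x_n$ converge to $\sigma$. Tilt the hypersurface by $o(1)$ to make it normal to such a geodesic. Its normal $d_n$-geodesics then foliate a fixed neighborhood of $\sigma$, and we take $\mathcal O$ well inside that neighborhood. Let $\Phi$ be signed $d_n$-arclength along these geodesics. By the Gauss lemma,

$$|\nabla\Phi|=p_n(\rho),\qquad\Phi(o)=0,\qquad\Phi(x_n)=d_n(o,x_n).$$

Use coordinates $(t,w)$, where $w\in\mathbb R^{d-1}$ labels the geodesic and $t$ is the travel time along it at $g$-speed $v_n(\rho)$. These charts converge in $C^5$. We have $o=(0,0)$ and $x_n=(T_n,0)$, with $T_n\to T>0$. With $e=(1,0,\dots,0)$, the construction gives

$$\nabla_\zeta\log\lambda=e\quad\text{at }\zeta=d\Phi. \tag{13}$$

Write $h_x$ for the eigenfunction with parameters $(\rho(x),g(x),d\Phi(x))$, and set $H(z,\mu)=e^{N\Phi(\varepsilon z)}h_{\varepsilon z}(\mu)$. Let $P$ be the Markov chain obtained by weighting $\mathcal K$ with the value of $H$ at the new state and normalizing. Denote its filtration by $(\mathcal F_i)$.

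*Lemma 6:* There is a bounded continuous function $c_*$ such that, uniformly over states in $\mathcal O$,

$$\mathcal KH=\big(1+\varepsilon c_*(\varepsilon z)+o(\varepsilon)\big)H. \tag{14}$$

There are also adapted vectors $\chi_i=O(L^C/m)$ such that, while the chain is in $\mathcal O$,

$$E_P[z_{i+1}-z_i+\chi_{i+1}-\chi_i\mid\mathcal F_i]=e+O(\varepsilon L^C). \tag{15}$$

*Proof:* Fix the point $\varepsilon z$, the memory, $m$, and $L$. Let $R(\varepsilon')$ be the ratio $\mathcal KH/H$ computed with the geometry magnified about that point by $1/\varepsilon'$ in place of $1/\varepsilon$. This function extends to $\varepsilon'=0$, where it is the frozen ratio. Hence $R(0)=1$. Also $|R''|\le L^C$ on $[0,\varepsilon]$.

By (12) and Lemma 5, $R'(0)$ changes by $O(L^C/m)$ if we drop revisits, drop the error term in (12), and replace $h$ by $1$. What remains does not depend on the memory. It is an integral of derivatives of the embedding, of $\varrho$, and of $\Phi$ against a weight that decays exponentially in $s$. It therefore converges uniformly to a continuous function $c_*$. Taylor's formula gives (14).

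Differentiate $\mathcal K_{r,g,\zeta}h=\lambda h$ in $\zeta$ and put $\chi=\nabla_\zeta\log h$. For the frozen chain this gives

$$E[u+\chi(\mu')]-\chi(\mu)=\nabla_\zeta\log\lambda,$$

which equals $e$ by (13). One step of $P$ differs from a frozen step by $O(\varepsilon L^C)$ in total variation, and $\chi$ is Lipschitz in the parameters. This proves (15). ∎

Call a walk *straight* if

$$|z_{i'}-z_i-(i'-i)e|\le(i'-i)^{3/4}\quad\text{whenever }0\le i,\ \ i+L\le i'\le k.$$

By (15) and Azuma's inequality, the probability that $P$ violates this condition within $CN$ steps, before leaving $\mathcal O$, is negligible. By (14), walks that are not straight therefore have $\pi$-mass equal to a negligible multiple of $e^{-N\Phi(x')}$.

For small $c_0$, straight walks ending next to $z_*$ are stretched and lie in $\mathcal O$. They have $k=NT+o(N)$ steps, so the product of the factors in (14) tends uniformly to $B_0=\exp\int_0^Tc_*(t,0)dt$. Thus, on straight walks,

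$$\pi(d\gamma)=(B_0+o(1))\,e^{-N\Phi(x')}\,f_*(z_*-z_k)\,P(d\gamma). \tag{16}$$

Here $f_*(u)=\omega(z_*-u,z_*)e^{N[\Phi(x')-\Phi(x'-\varepsilon u)]}$. This function is nonnegative, has bounded support, and converges uniformly to a nonzero limit.

### C. A Local Limit Theorem

The next lemma is a local form of Lindeberg's replacement argument. Put

$$\Omega_k(x)=k^{-d/2}(1+|x|^2/k)^{-d-1},\qquad\Omega_0=\Omega_1.$$

*Lemma 7:* Let $Q_1,\dots,Q_K$ be centered probability densities on $\mathbb R^d$, uniformly bounded and supported in a fixed ball. Let $Y_0=0,Y_1,\dots,Y_K$ be adapted, with uniformly bounded increments. Suppose that:

1) the conditional law of $Y_k-Y_{k-1}$ is within $\delta$ of $Q_k$ in total variation;

2) there are adapted $|\chi_k|\le\delta$ such that the increments of $Y_k+\chi_k$ have conditional means of norm at most $\delta K^{-1/2}$.

Let $\phi_{i,k}$ be the centered Gaussian density with covariance $\sum_{i<j\le k}\operatorname{Cov}Q_j$. If $K\to\infty$ and $\delta\log K\to0$, then for $|f|\le1$ supported in a fixed ball,

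$$\Big|Ef(x-Y_k)-\phi_{0,k}(x)\int f\Big|\le\alpha_k\,\Omega_k(x).$$

Here $\alpha_k\le C$, and $\alpha_k\to0$ along any sequence with $k\to\infty$, uniformly in $f$ and $x$.

*Proof:* Let $S\geq1$ be the least constant such that $\Pr(|Y_i-x|\le1)\le S\Omega_i(x)$ for all $i\le K$ and all $x$. It is finite because the increments are bounded. Since $\Omega_i*\Omega_j\le C\Omega_{i+j}$,

$$E\,\Omega_j(x-Y_i)\le CS\,\Omega_{i+j}(x). \tag{17}$$

Fix a large integer $k_0$, and write $\widetilde Y=Y+\chi$. For $k\le k_0$, the asserted bound holds with a constant depending on $k_0$.

For $k>k_0$, the last $k_0$ increments are conditionally within $k_0\delta$ of independent ones. The classical local limit theorem for bounded densities, together with the Gaussian upper bound for their convolutions, gives

$$E[f(x-Y_k)\mid\mathcal F_{k-k_0}]=\phi_{k-k_0,k}(x-\widetilde Y_{k-k_0})\int f+O\big(\alpha(k_0)+C_{k_0}\delta\big)\,\Omega_{k_0}(x-Y_{k-k_0}),$$

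where $\alpha(k_0)\to0$ as $k_0\to\infty$.

For $j=k-i-1\ge k_0$, compare the next increment of $\widetilde Y$ with a Gaussian of covariance $\operatorname{Cov}Q_{i+1}$. Their second moments differ by $O(\delta)$. Taylor's formula gives

$$\begin{aligned}&\big|E[\phi_{i+1,k}(x-\widetilde Y_{i+1})\mid\mathcal F_i]-\phi_{i,k}(x-\widetilde Y_i)\big|\\&\qquad\le C\big(\delta(Kj)^{-1/2}+\delta j^{-1}+j^{-3/2}\big)\,\Omega_j(x-Y_i).\end{aligned}$$

Sum over $i$ and use (17). The asserted bound follows with

$$\alpha_k\le CS\big(\alpha(k_0)+k_0^{-1/2}+C_{k_0}\delta\log K\big).$$

Take $f$ to be the indicator of the unit ball and $k_0$ a large constant. This gives $S\le C+S/2$, so $S\le C$. Letting $k_0$ grow proves the last claim. ∎

We apply the lemma to $P$ up to time $K=\lfloor NT'\rfloor$, where $T'$ is slightly larger than $T$. As the reference law at step $k$, use $\mathcal K^0/\lambda^0$ at the point $\varepsilon ke$, with the displacement translated by $O(L^C/m)$ to have mean $e$. After straightness first fails, let the chain continue with fresh steps from these reference laws, and keep $\chi$ constant. This does not affect (16).

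The hypotheses then hold for $z_k-z_i-(k-i)e$, conditionally on any $\mathcal F_i$, with $\delta=L^C(m^{-1}+\varepsilon^{1/4})$. The conditional density of a fresh step also differs from the reference density by $O(\delta)$ uniformly.

Write $x=(x_1,x_\perp)$, and for $x_1\ge1$ put

$$b(x)=x_1^{-(d-1)/2}\big(1+|x_\perp|^2/x_1\big)^{-d}.$$

Let the functions $f_k$ be uniformly bounded and supported in a fixed ball. Sum Lemma 7 over $k$, noting that only $k-i\ge c|q-z_i|-C$ contributes. If $x=q-z_i$ satisfies $x_1\geq1$ and $|x|\le3x_1$, we obtain

$$\sum_{i\le k\le K}E_P\big[|f_k|(q-z_k)\mid\mathcal F_i\big]\le Cb(x). \tag{18}$$

Suppose further that $i/N\to t'$, $x_1/N\to t-t'>0$ with $t\le T$, and $x_\perp/\sqrt N\to w$. Suppose also that $\int f_k\to I$ whenever $k/N\to t$. Then

$$N^{(d-1)/2}\sum_kE_P[f_k(q-z_k)\mid\mathcal F_i]\to I\,\phi^\perp_{t',t}(w). \tag{19}$$

Here $\phi^\perp_{t',t}$ is the centered Gaussian density whose covariance is the integral over $[t',t]$ of the limiting transverse step covariance. Indeed, the terms with $|k-i-x_1|\le C'\sqrt N$ form a Riemann sum that integrates out the first Gaussian coordinate. The envelope $\Omega$ makes the other terms small as $C'\to\infty$.

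By (16) and (19), if the transverse coordinate of $z_*$ is $\sqrt N(w_*+o(1))$, then

$$\mathbb E\Gamma=(B_1+o(1))\,N^{-(d-1)/2}e^{-N\Phi(x')}\phi^\perp_{0,T}(w_*),\qquad B_1>0. \tag{20}$$

Taking $x'=x_n$ and using Lemma 4 identifies

$$B_j=\frac{B_1\phi^\perp_{0,T}(0)}{A(o)A(x)}.$$

The sequence $x_n\to x$ was arbitrary, and $\Gamma$ does not depend on the chart. Hence, for every sequence of queries $x'\to x$,

$$\mathcal Z_{n,j}(x')=(1+o_P(1))\,\Gamma/\mathbb E\Gamma. \tag{21}$$

From now on we take $x'=x_n+\sqrt\varepsilon\,u_n$, with $u_n=0$ in cases 1) and 3). We also restrict $\Gamma$ and $\pi$ to straight walks. This changes $\Gamma/\mathbb E\Gamma$ by $o(1)$ in $L^1$.

### D. Chaos Expansion

The variable $\Gamma$ is bounded by a polynomial in $|\mathcal P|$, so it is square integrable. It therefore has an orthogonal expansion in multiple integrals against the compensated process $\widetilde{\mathcal P}$ [10, Ch. 18]. We write it as

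$$\Gamma=\sum_{r\ge0}\int_{\rm sorted}F_r(q_1,\dots,q_r)\prod_{i=1}^r\frac{\widetilde{\mathcal P}(dq_i)}{m\varrho(\varepsilon q_i)}. \tag{22}$$

Here $F_r$ is symmetric, $F_0=\mathbb E\Gamma$, and *sorted* means ordered by first coordinate.

Multiply the intensity by $1+\varphi$, with $\varphi$ small and bounded. By (22), the new mean of $\Gamma$ is $\sum_r\int F_r\varphi^{\otimes r}/r!$. By the Mecke formula, it is also

$$\int\pi(d\gamma)\,e^{-\int\varphi u_\gamma}\prod_{z\in V(\gamma)}(1+\varphi(z)). \tag{23}$$

Let $\nu_\gamma$ be the counting measure of $V(\gamma)$. Comparing coefficients shows that $F_r$ is the density of

$$\int\pi(d\gamma)\,(\nu_\gamma-u_\gamma\,dq)^{\otimes r},$$

where terms that use the same atom twice are omitted.

Put $q_0=0$ and $q_{r+1}=z_*$. For a large constant $C_1$, let

$$\tilde b(x)=b(x)\,\mathbf 1\{C_1L<x_1\le CN\}+L^C\,\mathbf 1\{|x|\le CL\}.$$

*Lemma 8:* For all $r\geq1$ and almost all sorted points,

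$$|F_r|/F_0\le C^rN^{(d-1)/2}\prod_{i=1}^{r+1}\tilde b(q_i-q_{i-1}). \tag{24}$$

If $d=2$, $r$ is fixed, and $q_i=(Nt_i,\sqrt Nw_i)$, then

$$N^{r/2}\frac{F_r}{F_0}\to\frac{\prod_{i=1}^{r+1}\phi^\perp_{t_{i-1},t_i}(w_i-w_{i-1})}{\phi^\perp_{0,T}(w_*)}\prod_{i=1}^r\frac{\tau}{A(t_i,0)} \tag{25}$$

locally in measure on $\{0<t_1<\dots<t_r<T\}$. On the right, $(t_0,w_0)=(0,0)$ and $(t_{r+1},w_{r+1})=(T,w_*)$.

*Proof:* On straight walks, $u_\gamma\le U_\gamma\varrho$ and $u_\gamma=(1+O(L^C/m))U_\gamma\varrho$. After expanding the tensor power, each point $q$ is attached to some step $i$ through one of two *marks*:

$$\mathbf 1\{i\text{ is fresh}\}\,\delta_{z_i}(dq)\qquad\text{or}\qquad a_ns_i\,\omega(z_i,q)\varrho(\varepsilon q)\,dq. \tag{26}$$

Regard $q_0$ as attached to step $0$, and $f_*(z_*-z_k)$ as a mark attached to step $k$.

Suppose that $q$ and $q'$ are attached to steps $i$ and $i'$. Bounded increments and straightness imply two facts.

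- If $(q'-q)_1>C_1L$, then $i'\ge i+L$ and $|q'-q|\le2(q'-q)_1$.
- If $|(q'-q)_1|\le C_1L$, then $|i'-i|+|q'-q|\le CL$.

Call a gap $q_i-q_{i-1}$ *long* in the first case and *short* in the second. These cases are exhaustive, since $q_0$ and $q_{r+1}$ are attached to the first and last times. The long gaps divide the points into clusters, which the walk visits in order.

Consider a cluster with $j$ short gaps. There are at most $(CL)^j$ choices for the time differences within it. Fix them, together with the mark types, and let $q$ be the earliest point, attached to step $i$.

At most one Dirac mark belongs to any step, and fresh steps have bounded conditional densities. All other marks are bounded by $CL$, and a holding time has bounded conditional mean. The conditional mean density of the product of the cluster's marks, given $\mathcal F_{i-1}$, is therefore at most

$$CL^{Cj}\,\mathbf 1\{|q-z_{i-1}|\le C\}.$$

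Sum over $i$ by (18), conditioning on the last marked step of the preceding cluster. This gives $CL^{Cj}b(x)$, where $x$ is the displacement between the two marks concerned.

If the two clusters together have $j'$ short gaps, then $x$ differs from the long gap between them by at most $CLj'$. Replacing $x$ by that gap costs at most $CL^{Cj'}$, because $b(x)\le C(1+|x-y|)^Cb(y)$. The cluster containing $q_0$ has a fixed starting time and costs at most $CL^{Cj}$.

Conditioning successively from the last cluster to the first, we pay $Cb$ for each long gap and $L^C$ for each short gap. With (16), (20), and the $2^r$ choices of mark types, this proves (24).

For (25), straightness confines the marks to disjoint time windows of radius $CN^{3/4}$ about their first coordinates. Keep these windows and drop the straightness indicator. This changes the integral against $P$ by a measure of negligible total mass, so it does not affect convergence in measure. By the proof of (24), we may also ignore the factors $1+o(1)$ in (16) and in $u_\gamma$.

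Given $\mathcal F_k$, the difference of the two marks (26) at step $k+1$ has mean density

$$f_k(q-z_k)+o(1)\,\mathbf 1\{|q-z_k|\le C\},$$

where $f_k$ is deterministic and bounded, with bounded support. The mean holding time is $1/A+o(1)$, and $\int\omega\varrho\,dq=\rho+o(1)$. Hence

$$\int f_k=1-a\rho/A+o(1)=\tau/A+o(1).$$

Applying (19) to each of the $r+1$ gaps proves (25). ∎

### E. Proof of Theorem 2

Let $\mathcal V_r$ be the variance of the $r$th term in (22), divided by $F_0^2$. By the isometry for multiple integrals,

$$\mathcal V_r\le(C/m)^r\int_{\rm sorted}(F_r/F_0)^2.$$

One of the $r+1$ gaps has first coordinate at least $cN/(r+1)$. For that gap, $\tilde b^2\le C^rN^{1-d}$. This is immediate for the first term of $\tilde b$. The second term is present only if $r+1\ge cN/L\ge\sqrt N$, in which case the factor $C^r$ suffices.

Integrate the other $r$ gaps freely. Their first coordinates sum to at most $CN$. For every fixed $K\ge1$ and large $n$, (24) therefore gives

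$$\mathcal V_r\le e^{CK}\Big(\frac Cm\int\tilde b(x)^2e^{-Kx_1/N}dx\Big)^r.$$

Since $\int b(x)^2dx_\perp=Cx_1^{-(d-1)/2}$,

$$\mathcal V_r\le e^{CK}\times\begin{cases}(L^C/m)^r,&d\ge3,\\[2pt] \big(CK^{-1/2}\sqrt N/m+L^C/m\big)^r,&d=2.\end{cases} \tag{27}$$

For $d=2$, note that $\sqrt N/m=1/(n\varepsilon^{5/2})$.

*1) Deterministic case.* Take $K=1$. Then $\sum_{r\ge1}\mathcal V_r\to0$, and (21) proves the claim.

*2) Critical case.* Choose $K$ so large that (27) gives $\mathcal V_r\le C2^{-r}$. It then suffices to treat finitely many terms.

For fixed $r$, the convergence (25) holds in $L^2$, with the limit extended by zero. To see this, use (24) as in the proof of (27). Configurations with a short gap contribute $O(L^C/\sqrt N)$ to the squared norm. Those with a time gap below $\alpha$, or with some $|w_i|>1/\alpha$, contribute an amount whose upper limit vanishes as $\alpha\to0$. On the remaining compact set the kernels are bounded and converge in measure.

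In the coordinates $(t,w)$ of (25), the intensity is $mN^{3/2}(\varrho(t,0)+o(1))$. Approximate each limiting kernel by a linear combination of indicators of products of disjoint compact rectangles in $(0,T)\times\mathbb R$. The multiple integral of such an indicator is a product of centered Poisson counts. The central limit theorem and the isometry now give joint convergence to Wiener–Itô integrals. Their kernels are those of (25), with an additional factor $\theta\varrho(t_i,0)^{-1/2}$ at each point.

The same counts serve all offsets $u_n$. For different $j$, the rectangles are eventually disjoint in $\mathcal M$, because the geodesics meet only at $x$. This proves joint convergence and independence.

It remains to identify the coefficients. Scale $w$ so that the normal component of $\partial_w$ along $\sigma$ has length $\psi$. Then

$$w_*=u^\perp,\qquad d\ell=v\,dt,\qquad\varrho=\rho v\psi.$$

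The second derivative of $\zeta\mapsto\Lambda(|\zeta|)$ in a direction normal to $\zeta$ is $\Lambda'(p)/p$. So the normal variance of a step is $v/p$, and the variance of $w$ grows by

$$\frac{v\,dt}{p\psi^2}=\frac{d\ell}{p\psi^2}.$$

After the change of time from $t$ to $\ell$, the noise coefficient is

$$\frac{\theta\tau}{A\sqrt{\varrho v}}=\frac{\theta\tau}{Av\sqrt{\rho\psi}}=\theta\,|p'(\rho)|\sqrt{\rho/\psi}.$$

The last equality uses $Av=\rho\Lambda'(p)$ and (8). The limit is therefore (10).

*3) Small bandwidths.* We use a change of measure of the kind employed for directed polymers in [11]. Fix $K$ and put $\varphi(q)=\varphi_0(q_1/N,q_2/\sqrt N)$. Here $0\le\varphi_0\le1$ is smooth, compactly supported in $(0,T)\times\mathbb R$, and equal to one on $[T/3,T/2]\times[-K,K]$.

Integrate the difference of the marks (26) against $\varphi$. The result is bounded by $CL$ and has conditional mean $\varphi(z_{i-1})\tau/A+o(1)$. Since $\tau>0$ and $u_\gamma\le U_\gamma\varrho$, Azuma's inequality gives

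$$\int\varphi\,d\nu_\gamma-\int\varphi\,u_\gamma\ge cN \tag{28}$$

for straight walks whose transverse coordinate stays within $K\sqrt N$ until time $2NT/3$, apart from a set of negligible probability.

By (15) and the maximal form of Azuma's inequality, this transverse condition fails with $P$-probability at most $Ce^{-cK^2}$. Condition at time $2NT/3$ and apply (16), (18), and (20). The walks violating (28) then have $\pi$-mass at most $(Ce^{-cK^2}+o(1))\mathbb E\Gamma$.

Let $\Gamma'$ be the contribution of the walks satisfying (28). Multiply the intensity by $1-\alpha\varphi$, where $\alpha=(mN^{3/2})^{-1/2}$. By (23), the new mean of $\Gamma'$ is at most $e^{-c\alpha N}\mathbb E\Gamma$, and

$$\alpha N=(n\varepsilon^{5/2})^{-1/2}\to\infty.$$

The likelihood ratio of the original law to the new one has second moment

$$\exp\int\frac{\alpha^2\varphi^2}{1-\alpha\varphi}\,m\varrho\,dq\le C_K.$$

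By Markov's inequality and Cauchy–Schwarz, $\Gamma'/\mathbb E\Gamma\to0$ in probability under the original law as well. Letting $K\to\infty$ and using (21) completes the proof. ∎

## IV. Related Work

The large-sample theory of graph SSL includes pointwise limits of Laplacians [12], well-posed variational limits with few labels [13], [14], and convergence rates with point sources [15]. These results concern diffusive scaling and additive errors. They do not determine the exponentially small entries compared in (4).

Density-dependent distances have a long history in SSL [16]. Hashimoto *et al.* [17] recover geodesic distances from Laplace-transformed hitting times by way of a diffusion limit. Calder and Ettehad [18] obtain density-weighted distances from graph eikonal equations. Kumar and Sarovar [19] use semiclassical analysis of graph Laplacians to extract geodesics. Theorem 1 belongs to this line of work and uses standard methods. Theorem 2 resolves the distance at the scale of one edge and identifies its random error.

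Green functions in random potentials are studied in [20]. For undirected lattice walks, Ioffe and Velenik [21] prove weak-disorder results in dimension at least four, and Zygouras [22] proves strong disorder in dimensions two and three. The view of an averaged stretched walk as an effective random walk comes from that theory. In our setting the disorder vanishes as the degree grows, which explains why dimension three falls in the deterministic case.

For directed polymers, Alberts *et al.* [23] proved convergence to the stochastic heat equation at intermediate disorder. We use their chaos strategy, developed further in [24]. Cosco [25] treats directed polymers in a Poisson environment, and Gu and Tsai [26] handle the self-interaction caused by mollifying noise in time. All of these limits start from a model with a time coordinate. KPZ statistics have also been observed numerically for undirected localized systems in two dimensions [27]. To our knowledge, a KPZ equation limit has not previously been proved for the resolvent of an undirected geometric graph, even for a uniform density.

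## V. Worked Examples

### A. A Point Midway Between Two Labels

Take a flat square torus of area one, isometrically embedded in $\mathbb R^4$, with $\rho=1$ and $\tau>0$. Place labels $\pm1$ at $(\pm\ell,0)$, where $0<\ell<1/4$. By symmetry the two deterministic prefactors agree, and we may take $\psi=1$.

At the query $(\varepsilon s,\sqrt\varepsilon\,w)$, the log-odds $2\operatorname{artanh}(\operatorname{conf})$ tend to $2p(1)s$ in case 1) of Theorem 2. In case 2), they converge, jointly over finitely many queries, to

$$2p(1)s+\log\mathcal Z_+(w)-\log\mathcal Z_-(w).$$

In this finite-dimensional sense, the decision boundary is the difference of two independent KPZ profiles. Its displacement has order $\varepsilon$, and it varies over distances of order $\sqrt\varepsilon$.

By scaling, $\mathcal Z_\pm(0)$ has the law of the mean-normalized solution of $\partial_tZ=\frac12\partial_w^2Z+Z\xi$, started from $\delta_0$, at time

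$$\mathcal T=\ell\,p(1)\,p'(1)^4\,\theta^4.$$

Amir *et al.* [28] proved that $(\log\mathcal Z+\mathcal T/24)/(\mathcal T/2)^{1/3}$ converges to the GUE Tracy–Widom law as $\mathcal T\to\infty$. So if first $n\to\infty$ and then $\theta\to\infty$, the confidence at the exact midpoint tends to $+1$ or $-1$ with equal probabilities.

### B. Accuracy of the Learned Distance

Suppose that $\tau_n=\tau$ and $a_n=a$. Lemma 5 gives $p_n-p=O(L^C/m)$. For a regular nearest neighbor in cases 1) and 2) of Theorem 2, it follows that

$$-\varepsilon\log G(x_j,x)=d_*(x_j,x)+O_P\Big(\varepsilon\log n+\frac{(\log n)^C}{n\varepsilon^d}\Big).$$

Up to logarithms, the sampling term is the square of the relative fluctuation of a single degree. The choice $\varepsilon=n^{-1/(d+1)}$ gives an error of at most $n^{-1/(d+1)}$, up to logarithms, in every dimension $d\ge2$.

## VI. Conclusion

Under the assumptions of this paper, DGL learning converges to a nearest-neighbor rule whose metric blocks sufficiently sparse bridges when $\tau>0$. Away from cut loci, the soft labels of ambiguous examples are asymptotically deterministic in dimensions three and higher, and on surfaces when $\varepsilon\gg n^{-2/5}$. At the scale $n^{-2/5}$ they are governed by the KPZ equation. The single quantity $p'(\rho)$ controls both the response to bridges and the strength of this noise.

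Two cases remain open. For $d=2$ and $\varepsilon\ll n^{-2/5}$, we have shown that the deterministic formula of Theorem 2 fails when $\tau>0$, but we have not found the law of the log-odds. Our proofs also require growing degrees, so they do not cover the fixed-$k$ nearest-neighbor graphs used in the experiments of [1].
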